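# Where Epistemic Uncertainty Survives in Overparametrized ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of an overparametrized network stay uncertain however much data is observed. We determine at which inputs this uncertainty reaches the predictions. For ReLU networks of any depth with a Gaussian prior, and almost every teacher whose neurons are visible on the data, we compute the large-sample limit of the exact posterior. Its predictive variance vanishes at $x$ if and only if the input that each hidden layer of the teacher receives at $x$ lies in the convex hull of the inputs it receives on the data. This *layerwise hull* can contain gaps, holes and points off the data manifold, where the likelihood does not identify the prediction. Certainty on it persists for widths up to $c\log n$. For one hidden layer we obtain the phase diagram at width $\alpha\log n$. In particular, uncertainty between two data clusters appears at an explicit critical value of $\alpha$.

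## 1 Introduction

A Bayesian neural network is supposed to remain uncertain where the data say nothing. Rügamer (2026) argues that overparametrization leaves epistemic uncertainty that no amount of data removes. That work studies one hidden layer, treats the residual uncertainty as largely a weight-space matter, and leaves deeper networks open. Data, however, identify a function only on the support $\mathcal X$ of the inputs. Everywhere else, residual weight uncertainty can become predictive uncertainty. We ask where it does.

**Why Identifiability Gives the Wrong Answer.** A sufficiently overparametrized network can change its value in a gap of $\mathcal X$ without changing the likelihood. One might expect the posterior to stay diffuse there. But such a change requires neurons to cancel exactly on $\mathcal X$, which has prior probability zero. Switching the surplus neurons off on $\mathcal X$ has positive probability. The posterior therefore switches them off, unless there are so many that a few cancellations become the cheaper option.

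**Our Contributions.** We

- derive the limiting posterior of overparametrized ReLU networks of any depth, and show that it is certain exactly on the layerwise convex hull of the data (Theorem 1);
- prove concentration on this hull at a polynomial rate for widths up to $c\log n$ (Theorem 2);
- find the phases of the one-hidden-layer posterior at width $\alpha\log n$ (Theorem 3), including the sharp threshold for uncertainty between two clusters (Corollary 2).

## 2 Related Work and Background

In partially identified models, the posterior typically approaches the prior conditioned on the identified quantity (Gustafson, 2005; Moon & Schorfheide, 2012). For a network, the difficulty is to compute this conditional law. Kobialka et al. (2026) and Rügamer (2026) condition instead on shrinking tubes around minimum-norm manifolds, on which neurons split into copies. Nagayasu & Watanabe (2023) use inactive surplus neurons to bound the free energy of deep ReLU networks from above. We show that their configurations carry all of the limiting posterior mass, in analogy with the emptying of overfitted mixtures (Rousseau & Mengersen, 2011).

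Foong et al. (2019, 2020) show that shallow mean-field and dropout approximations can lack uncertainty between data clusters. They give empirical evidence that exact inference retains it, using Hamiltonian Monte Carlo and the infinite-width limit at fixed sample size (see Hron et al., 2020). Izmailov et al. (2021) show that the prior survives along linear dependencies among the features. We are not aware of an earlier characterization of where the exact posterior becomes certain, or of a width threshold for in-between uncertainty.

Our proofs borrow from the identifiability literature. Rolnick & Kording (2020) read the order of layers from the bending of neuron boundaries. Grigsby et al. (2023) and Grillo & Montúfar (2026) use pairwise intersections of boundaries, and Stock & Gribonval (2023) use path monomials. We need a quantitative statement in which the competing network is wider, has growing width, and agrees with the teacher only approximately and only on $\mathcal X$. Lemma 4 provides it.

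### 2.1 An Instructive Example

Let $\phi(t)=\max(t,0)$ and $\mathcal X=[-2,-1]\cup[1,2]$, with uniform inputs. Take a one-hidden-layer teacher $f^*$ with distinct kinks in the interior of $\mathcal X$. For every $c$, the function
$$f^*(x)+c\,\big[\phi(x+\tfrac12)-2\phi(x)+\phi(x-\tfrac12)\big]$$
equals $f^*$ on $\mathcal X$. With three surplus neurons, the likelihood thus places no restriction on the value at $0$.

Nevertheless, at every fixed width $M$ the posterior of this value converges to a point mass. By Corollary 2 the same holds if $M/\log n\to\alpha<\alpha_c\approx1.009$. For $\alpha>\alpha_c$, its variance is at least of order $M$, the order of the prior variance.

## 3 The Certainty Set

**Model Definition.** A network with $L$ hidden layers of widths $M_1,\dots,M_L$ is given by
$$h_0(x)=x\in\mathbb R^p,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\phi(z_l),\qquad f_w=a^\top h_L .$$
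Put $N=\sum_lM_l$ and $\tilde x=(x,1)$. The prior on $w\in\mathbb R^d$ is $\Pi=\mathcal N(0,\tau^2I)$. We observe $n$ independent pairs with $x_i\sim\mu$ and $y_i\mid x_i\sim\mathcal N(f^*(x_i),\sigma^2)$, where $\sigma>0$ is known. The posterior is $\Pi_n$. The teacher $f^*=f_{w^*}$ has the same depth and widths $M_l^*<M_l$, and its quantities carry a star. "Almost every teacher" refers to Lebesgue measure.

**Scope.** The support $\mathcal X$ of $\mu$ is compact. It contains a nonempty smooth embedded manifold $U$, possibly disconnected, no nonempty open subset of which lies in a hyperplane. This covers supports with interior as well as curved data manifolds such as spheres.

A *pattern* is a set of hidden neurons, and $T_w(x)=\{\nu:z_\nu(x)>0\}$ is the pattern at $x$. A pattern is *full* if it meets every layer. For $L=1$ we call every pattern full. Let $\mathcal X_S$ be the set of $x\in\mathcal X$ at which the teacher's preactivations are positive on $S$ and negative off $S$. A neuron is *silent* if its preactivation is at most $0$ on $\mathcal X$.

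### 3.1 Fixed Width

Define the *certainty set* and the *layerwise hull* by
$$\mathcal C=\{x:\operatorname{Var}_{\Pi_n}f_w(x)\to0\},\qquad 
\mathcal H=\{x:\ h_l^*(x)\in\operatorname{conv}h_l^*(\mathcal X)\ \text{ for }l=0,\dots,L-1\}.$$
The first result needs no structural condition on the teacher.

**Proposition 1.** *Fix the widths. For almost every teacher, $\Pi_n$ converges almost surely, weakly and with all moments, to a nonrandom law $\Pi_\infty$. If $f^*$ is not constant, then*
$$\bigcup_{S\text{ full},\ \mathcal X_S\cap U\ne\emptyset}\operatorname{conv}\mathcal X_S\ \subseteq\ \mathcal C\ \subseteq\ \mathcal H .$$

The upper bound is attained when the teacher itself can be read off the data.

**Assumption 1 (visible teacher).**

1. The teacher's pattern is full at every $x\in\mathcal X$.
2. Each teacher preactivation $z^*_\nu$ vanishes on a nonempty compact connected set $\Gamma_\nu\subset U$. If $\nu,\nu'$ lie in consecutive layers, then $\Gamma_\nu\cap\Gamma_{\nu'}\neq\emptyset$.

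For $L=1$ this only says that each kink hyperplane meets $U$.

**Proposition 2.** *If $\dim U\ge2$ and all $M_l^*\ge4$, then at every depth Assumption 1 holds on a nonempty open set of teachers.*

Let $\theta$ be a network of the teacher's size. For positive numbers $\rho=(\rho_{l,i})$, let $\rho\cdot\theta$ multiply the incoming weights and bias of neuron $(l,i)$ by $\rho_{l,i}$ and divide its outgoing weights by $\rho_{l,i}$. Let $q_l(\theta)>0$ be the $\mathcal N(0,\tau^2I)$-probability of the cone
$$\mathcal K_l(\theta)=\{(v,b):\ v^\top h^\theta_{l-1}(x)+b\le0\text{ for all }x\in\mathcal X\}.$$

**Theorem 1.** *Fix the widths. For almost every teacher satisfying Assumption 1,*
$$\mathcal C=\mathcal H ,$$
*and $\Pi_\infty$-almost surely $f_w=f^*$ on $\mathcal H$. A draw from $\Pi_\infty$ is obtained as follows, with $M_0^*=p$ and $M^*_{L+1}=1$.*

1. *Draw $\rho$ with Lebesgue density proportional to*
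$$e^{-\|\rho\cdot w^*\|^2/2\tau^2}\prod_{l=1}^L\Big[q_l(\rho\cdot w^*)^{M_l-M_l^*}\prod_{i=1}^{M_l^*}\rho_{l,i}^{M^*_{l-1}-M^*_{l+1}}\Big].$$
*Let the first $M_l^*$ neurons of each layer, called the core, form the network $\rho\cdot w^*$.*
2. *Independently for each remaining neuron of layer $l$, draw its weights from the core (from the input, if $l=1$) and its bias according to the prior conditioned on $\mathcal K_l(\rho\cdot w^*)$. Draw all other weights from the prior.*
3. *Permute each layer uniformly at random.*

Thus surplus neurons are silent but nonzero, and no teacher neuron is split. Rügamer (2026, Theorem 1(ii)) states concentration on the splitting manifolds for bias-free networks and expects biases to behave alike. With biases and bounded inputs, $\Pi_\infty$ gives these manifolds probability zero.

**Corollary 1.** *For $L=1$ in Theorem 1, with $u\sim\mathcal N(0,\tau^2I_{p+1})$, almost surely*
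$$\operatorname{Var}_{\Pi_n}f_w(x)\to(M-M^*)\,\tau^2\,\mathbb E\big[\phi(u^\top\tilde x)^2\mid u\text{ is silent}\big].$$
*The limit is convex in $x$ and vanishes exactly on $\operatorname{conv}\mathcal X$.*

### 3.2 Growing Width

**Theorem 2.** *Suppose that $\mu(B(x,r))\ge c_0r^D$ for some $c_0,D>0$ and all $x\in\mathcal X$, $r\le1$. For almost every teacher satisfying Assumption 1 there is $c>0$ such that, for every sequence of widths with $N\le c\log n$,*
$$\Pi_n\Big(\sup_{\mathcal H}|f_w-f^*|\le n^{-c}\Big)\to1\quad\text{in probability}.$$

The next subsection shows that the order $\log n$ cannot be improved in general.

### 3.3 Phases at Logarithmic Width

Let $L=1$ and write $f_w(x)=\sum_{m\le M}a_m\phi(u_m^\top\tilde x)$. Here no exceptional null set of teachers is needed.

**Assumption 2.** The support is a disjoint union of clusters $\mathcal X_1,\dots,\mathcal X_K$, each the closure of a bounded connected $C^2$ domain. On $\mathcal X$, $\mu$ has a density bounded above and away from zero. All $a_i^*$ are nonzero, and the teacher's kink hyperplanes are distinct and meet the interior of $\mathcal X$.

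A vector $u$ has *type* $A\subseteq[K]$ if $u^\top\tilde x$ is positive on the clusters in $A$ and negative on the others. If $u$ has no type, its hyperplane meets $\mathcal X$ and we call it *cutting*. Let $q_A$ be the prior probability of type $A$.

Let $\mathcal V$ be the finite family of subspaces of $\mathbb R^K$ spanned by indicator vectors $1_A$ with $q_A>0$. It includes $\{0\}$. For $V\in\mathcal V$ put
$$q(V)=\sum_{A:\,1_A\in V}q_A,\qquad \Phi_\alpha(V)=\alpha\log q(V)-\frac{p+1}{2}\dim V .$$
The *phase* $E_V$ is the event that exactly $M^*$ neurons are cutting and the indicator vectors of the other neurons' types span $V$.

For $u$ of type $A$, the array $g(u)=1_A\otimes u$ lists the affine functions by which the neuron acts on the clusters. Let $Q_V$ be the prior of $u$ conditioned on having a type with $1_A\in V$, and set
$$s_V^2(x)=\tau^2\min_\xi\ \mathbb E_{Q_V}\big[(\phi(u^\top\tilde x)-\langle\xi,g(u)\rangle)^2\big].$$

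**Theorem 3.** *Let Assumption 2 hold, $M=n^{o(1)}$ and $M/\log n\to\alpha\in[0,\infty]$. Let $\mathcal V_\alpha$ be the set of maximizers of $\Phi_\alpha$, and let $\mathcal V_\infty$ consist of the largest subspace in $\mathcal V$. For every $x\in\mathbb R^p$, the following limits hold in probability.*

1. $\sum_{V\in\mathcal V_\alpha}\Pi_n(E_V)\to1$.
2. *If $s_V(x)=0$, then $\Pi_n(E_V\cap\{|f_w(x)-f^*(x)|>\delta\})\to0$ for every $\delta>0$.*
3. *If $\alpha>0$, then for every bounded Lipschitz $\chi$, with $\zeta$ standard normal,*
$$\mathbb E_{\Pi_n}\chi\big(f_w(x)/\sqrt M\big)-\sum_{V\in\mathcal V_\alpha}\Pi_n(E_V)\,\mathbb E\chi\big(s_V(x)\zeta\big)\to0 .$$

The two terms of $\Phi_\alpha$ are competing costs. Restricting all surplus neurons to the types in $V$ costs $q(V)^M$. Making them cancel on the data costs $n^{-1/2}$ for each of $(p+1)\dim V$ equations.

## 4 Practical Consequences

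### 4.1 Gaps and Holes

**Corollary 2.** *In Theorem 3 let $K=2$, and let $x\in\operatorname{conv}\mathcal X$ lie on a hyperplane that strictly separates the clusters. Let $P_{\mathcal X}$ and $P_{\rm conv}$ be the prior probabilities that a neuron's hyperplane misses $\mathcal X$ and $\operatorname{conv}\mathcal X$, respectively. Put*
$$\alpha_c=\frac{p+1}{2\log(P_{\mathcal X}/P_{\rm conv})}.$$
*If $\alpha<\alpha_c$, the posterior of $f_w(x)$ concentrates at $f^*(x)$. If $\alpha>\alpha_c$, there is $c>0$ such that $\operatorname{Var}_{\Pi_n}f_w(x)\ge cM$ with probability tending to one.*

Exact inference therefore has in-between uncertainty above the threshold, consistent with the experiments of Foong et al. (2020), and loses it below.

**Corollary 3.** *Under Assumption 2 with $K=1$, the posterior of $f_w(x)$ concentrates at $f^*(x)$ for every $x\in\operatorname{conv}\mathcal X$ and all widths $M=n^{o(1)}$.*

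Depth can change this. Let $\mathcal X$ be an annulus around $0\in\mathbb R^2$, and let the teacher's first-layer preactivations be close to $\pm x_1,\pm x_2$. With one hidden layer, the posterior becomes certain at $0$. But the sum of the four activations is smaller at $0$ than anywhere on $\mathcal X$, so $0\notin\mathcal H$ when $L\ge2$. By Proposition 1, almost every such nonconstant deeper teacher leaves uncertainty there.

### 4.2 Pruning and the Prior

Deleting the silent neurons from a draw of $\Pi_\infty$ in Theorem 1 leaves exactly $f^*$. This changes no prediction on the data and removes all uncertainty elsewhere.

Neither $\mathcal H$ nor $\alpha_c$ depends on $\tau$. For finite $\alpha$, Corollary 2 also holds if the output weights have prior variance $\tau^2/M$, with $cM$ replaced by $c$ (Appendix A.9).

## 5 Discussion

**Implications.** Irreducible weight uncertainty has a precise meaning in function space: for visible teachers, it is predictive uncertainty outside the layerwise hull. Inside the hull, certainty need not reflect identification. It is correct for almost every visible teacher, and wrong for the truths with $c\ne0$ in Section 2.1.

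**Extensions and Future Work.** Our results are asymptotic and concern a realizable teacher of the student's depth. For deep teachers violating Assumption 1, we prove only the two inclusions of Proposition 1. The exact critical width for $L\ge2$ and the behavior at polynomial widths are not settled here.

## A Derivations and Proofs

Constants $c,C>0$ may change between lines. They never depend on $n$, on the student's widths, or on the small parameters $\eta$ and $t$ below. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm.

### A.1 Two Reductions to the Prior

Call $w$ a *padding* of $\theta$ if the first $M_l^*$ neurons of each layer form $\theta$ and all others are silent. Then $f_w=f_\theta$ on $\mathcal X$. By induction over layers, silence means exactly that each surplus neuron's weights from the core, together with its bias, lie in $\mathcal K_l(\theta)$. So the paddings of $\theta$ form a closed convex set with nonempty interior in the remaining coordinates. By Fubini, a property of $\Pi$-almost every $w$ holds, for almost every $\theta$, at almost every padding of $\theta$.

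**Lemma 1.** *Fix the widths and a set $G$ with $\Pi(G)=1$. Let $F(w)=f_w|_{\mathcal X}\in C(\mathcal X)$. For almost every teacher, $\Pi_n$ converges almost surely, weakly and with all moments, to $\Pi_\infty=\Pi(\cdot\mid F=f^*|_{\mathcal X})$. This law is carried by $G\cap\{F=f^*|_{\mathcal X}\}$, and its support contains every padding of $w^*$.*

*Proof.* We follow Doob (1949). Draw $w\sim\Pi$ and generate data from $f_w$. By the strong law, $F(w)$ is a function of the infinite sample, and the sample is independent of $w$ given $F(w)$. Martingale convergence gives $\mathbb E_{\Pi_n}\chi\to\mathbb E_\Pi[\chi\mid F]$ almost surely for integrable $\chi$. Apply this to a countable convergence-determining class and to all integer powers of $\|w\|$.

For almost every $w$, the law $\Pi(\cdot\mid F=F(w))$ is carried by the part of that fiber in $G$, and has $w$ in its support. Now transfer these statements to paddings, using that supports are closed. ∎

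**Lemma 2.** *Fix any teacher and let $N=n^{o(1)}$. Put $\Lambda=N+\log n$ and $\delta_n=\Lambda^Cn^{-1/2}$ with $C$ large. Let*
$$B_n=\{\sup\nolimits_{\mathcal X}|f_w-f^*|\le n^{-1/2}\},\qquad \mathcal R_n=\{\|f_w-f^*\|_\mu\le\delta_n,\ \|w\|\le\Lambda^3\}.$$
*Then $\Pi_n(\mathcal R_n)\to1$ in probability. If $\Pi(A_n\cap\mathcal R_n)=o(\Pi(B_n))$, then $\Pi_n(A_n)\to0$ in probability.*

*Proof.* The log-likelihood ratio against the truth, averaged over $\Pi(\cdot\mid B_n)$, has bounded mean and variance. By Jensen's inequality, the integrated likelihood ratio is at least $e^{-O_P(1)}\Pi(B_n)$. Its integral over a set $A$ has mean $\Pi(A)$. So sets of prior mass $o(\Pi(B_n))$ have vanishing posterior mass.

We have $d\le C\Lambda^2$, and $B_n$ contains the ball of radius $1/n$ around the teacher padded with zeros. Hence $\Pi(B_n)\ge e^{-C\Lambda^3}$, whereas $\Pi(\|w\|>\Lambda^3)\le e^{-c\Lambda^6}$.

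Theorem 2.1 of Ghosal et al. (2000) gives Hellinger contraction at rate $r_n\to0$, with $nr_n^2\to\infty$, under two conditions. First, some set has log packing number at most $nr_n^2$ at scale $r_n$, and its complement has prior mass at most $e^{-5nr_n^2}$. Second, prior mass at least $e^{-nr_n^2}$ lies where the Kullback–Leibler divergence and the second moment of the log-likelihood ratio are at most $r_n^2$.

Both hold with $nr_n^2=\Lambda^4$ and the set $\{\|w\|\le\Lambda^3\}$, whose log packing number is at most $Cd\log n$. On that set $|f_w-f^*|\le\Lambda^C$ on $\mathcal X$. So the squared Hellinger distance $2\mathbb E_\mu[1-e^{-(f_w-f^*)^2/8\sigma^2}]$ is at least $\Lambda^{-C}\|f_w-f^*\|_\mu^2$. ∎

### A.2 Path Polynomials and Proof of Proposition 1

For a pattern $T$, replace $\phi$ by the identity on $T$ and by zero off $T$. This turns $z_\nu$ and $f_w$ into affine functions $z_\nu^T$ and $f^T$ of $x$, whose coefficients are polynomials in $w$.

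A *tail* picks one neuron from each of the layers $l,\dots,L$, for some $l$. It is a *path* if $l=1$. Then
$$f^T(x)=\sum_{\text{paths }\gamma\subseteq T}\ \sum_{j=1}^p x_j\,w_j(\gamma)+\sum_{\text{tails }\gamma\subseteq T}b(\gamma).$$
Here $w_j(\gamma)$ is the product of the weights from input $j$ along $\gamma$ to the output, and $b(\gamma)$ is the first bias of $\gamma$ times the subsequent weights. These are distinct multilinear monomials of degree at most $L+1$.

A *frame* is a tuple $x_0,\dots,x_{p+1}$ with two properties: $x_1,\dots,x_{p+1}$ are affinely independent, and in the relation $\sum_k\lambda_k\tilde x_k=0$ with $\lambda_0=-1$, no nonempty proper subfamily of the $\lambda_k$ sums to zero. The second property excludes finitely many hyperplanes for $x_0$. So every nonempty open subset of $U$ contains a frame, with points in any prescribed dense subset of $U$.

We use three facts.

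**(P1)** If $\sum_k\lambda_kf^{T_k}(x_k)$ is the zero polynomial for a frame, then all $f^{T_k}$ coincide. Indeed, the coefficient of $b(\gamma)$ shows that each tail lies in all of the $T_k$ or in none.

**(P2)** If $T$ is full and $T'$ has the same paths, then $T'=T$. This applies if $f^T(x)-f^{T'}(x)$ is the zero polynomial for one $x$.

**(P3)** For $\nu\notin T$, and $y$ the output or a preactivation, $y^{T\cup\nu}-y^T=\beta z_\nu^T$ with a scalar $\beta$. It is zero unless $y$ lies in a later layer than $\nu$. It is the connecting weight if $y$ lies in the next layer.

*Proof of Proposition 1.* Lemma 1 gives the convergence. Hence $\mathcal C$ is the set of $x$ for which $f_w(x)$ is constant on the support of $\Pi_\infty$.

Let $x\notin\mathcal H$. For some $l$, strict separation gives $(v,b)\in\mathcal K_l(w^*)$ with $v^\top h^*_{l-1}(x)+b>0$. Pad $w^*$ with this neuron and with zeros otherwise. Varying its outgoing weights stays within the support. If $l=L$, this changes $f_w(x)$. If $l<L$, it makes the core's preactivations in layer $l+1$ arbitrary at $x$. The output is a nonconstant function of these, because $f^*$ is nonconstant. So $x\notin\mathcal C$.

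For the other inclusion, take a countable dense $Y\subset\mathcal X$ with $Y\cap U$ dense in $U$. Let $G$ consist of those $w$ that are not roots of any nonzero polynomial over the countable field generated by the coordinates of $Y$. Let $w\in G$ satisfy $f_w=f^*$ on $\mathcal X$.

For full $S$ with $\mathcal X_S\cap U\neq\emptyset$, choose a frame in $Y\cap\mathcal X_S$. Then $\sum_k\lambda_kf_w(x_k)=0$, so (P1) gives $f^T=f^{*S}$ for $T=T_w(x_0)$. If $L\ge2$, then $f^{*S}$ is nonconstant for almost every teacher, so $T$ is full. By (P2), $T_w=T$ on $Y\cap\mathcal X_S$. Regions with a given pattern are convex. By continuity, $f_w=f^{*S}=f^*$ on $\operatorname{conv}\mathcal X_S$. ∎

### A.3 Consequences of Assumption 1

A *cube* is a family $\{S\cup Y:Y\subseteq Z\}$ of full teacher patterns, with $S\cap Z=\emptyset$. A *$\nu$-edge* is a pair of its patterns differing only in $\nu$. A *certificate* consists of finitely many cubes together with:

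- for each of their patterns $S$, a frame in $\mathcal X_S$;
- for each of their edges $(S,S\cup\nu)$, a Lipschitz curve in $\mathcal X$ from $\mathcal X_S$ to $\mathcal X_{S\cup\nu}$ on which no preactivation other than $z_\nu^*$ vanishes;
- for each $\nu$, a nonempty family $\mathcal Q_\nu$ of these cubes, all having $\nu$-edges, which is connected under the relation of sharing a $\nu$-edge. For $\nu,\nu'$ in consecutive layers, $\mathcal Q_\nu\cap\mathcal Q_{\nu'}\neq\emptyset$.

Let $\mathcal A$ be the set of teachers that have a certificate, satisfy Assumption 1.1, and are nondegenerate in the following sense.

**(N1)** No parameter is zero. The rows of $[W_1^*\ b_1^*]$ are pairwise linearly independent, as are those of each $W_l^*$ with $l\ge2$.

**(N2)** The functions $f^{*S}$ for full $S$ are distinct, and nonconstant if $L\ge2$.

**(N3)** For full $S$ and distinct $\nu,\nu'\notin S$, the functions $z_\nu^{*S}$ and $z_{\nu'}^{*S}$ are linearly independent.

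The set $\mathcal A$ is open and invariant under rescaling and relabeling. Each certificate is valid on an open set, so countably many cover $\mathcal A$.

**Lemma 3.** *Almost every teacher satisfying Assumption 1 lies in $\mathcal A$.*

*Proof.* If $L\ge2$, Assumption 1 forces all widths to be at least two. Then (N1)–(N3) fail only on zero sets of nonzero polynomials. For (N3), note that $\partial_1z_\nu^{*S}$ is a nonzero polynomial, and that $b^*_{\nu'}$ shifts $z_{\nu'}^{*S}$ without affecting $z_\nu^{*S}$.

For disjoint $S,Z$ and $\nu\in Z$, the function $z_\nu^{*S}-b_\nu^*$ involves no bias from $Z$. By Sard's theorem and Fubini, for almost every teacher $0$ is a regular value of each map $(z_\nu^{*S})_{\nu\in Z}:U\to\mathbb R^Z$.

Take $x_0\in U$ with pattern $S$ and set $Z$ of vanishing preactivations. Near $x_0$, for $\nu\in Z$,
$$z_\nu^*=z_\nu^{*S}+\sum_{\nu'\in Z\text{ in earlier layers}}\beta_{\nu\nu'}\,\phi(z^*_{\nu'}).$$
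The $z_\nu^{*S}$ extend to a smooth chart of $U$, and this triangular substitution is bi-Lipschitz. So $x_0$ has a bi-Lipschitz coordinate box in which the $z_\nu^*$, $\nu\in Z$, are coordinates and no other preactivation vanishes. Its orthants give a cube with frames, and axis-parallel segments give the curves.

Cover $\Gamma_\nu$ by finitely many such boxes centered on it. For each $\nu'$ in an adjacent layer, include a box centered in $\Gamma_\nu\cap\Gamma_{\nu'}$, and use it for both neurons. Let $\mathcal Q_\nu$ be the resulting cubes. If two boxes contain $x\in\Gamma_\nu$, their cubes share the edge $(T^*(x),T^*(x)\cup\nu)$. Since $\Gamma_\nu$ is connected, so is $\mathcal Q_\nu$. ∎

### A.4 Quantitative Rigidity

Fix a certificate and a small $\eta>0$. Put $\ell=\log(1/\eta)$ and $\kappa=(L+1)(2p+4)$, and assume $N\le\ell$. Choose $O(\eta^{-p})$ *test points*: an $\eta$-net of $\mathcal X$, and along each curve a chain of $O(1/\eta)$ points from start to end with consecutive distances at most $\eta$.

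Let $G_\eta$ be the set of $w$ satisfying the following.

**(G1)** $\|w\|\le\ell^2$.

**(G2)** At no chain point do two different neurons both have $|z|\le\eta^{3/4}$.

**(G3)** Each of the polynomials
$$\sum_k\lambda_kf^{T_k}(x_k),\qquad f^T(x)-f^{T'}(x),\qquad \partial_1f^T-\sum_{\text{paths }\gamma\subseteq T'}\epsilon(\gamma)w_1(\gamma)$$
is either the zero polynomial or has modulus at least $\eta^\kappa$ at $w$. Here we range over the certificate's frames, all test points $x$, all student patterns, and all assignments $\epsilon$ of signs to neurons. The sign $\epsilon(\gamma)$ is the product along $\gamma$.

For small $\eta$,
$$\Pi(G_\eta^c)\le\eta^{1/3}.\tag{1}$$
Indeed, (G1) fails with probability at most $e^{-c\ell^4}$. Integrating over the two biases, the later one first, shows that (G2) fails with probability at most $C\ell^2\eta^{1/2}$.

Condition (G3) lists at most $C\eta^{-2p-3}$ polynomials. Each nonzero one has a coefficient of modulus at least $c$. Multilinear monomials are orthogonal, so its $L^2(\Pi)$ norm is at least $c$. Carbery & Wright (2001) show that a polynomial of degree at most $k$ in Gaussian variables satisfies $\Pi(|P|\le s\|P\|_2)\le Cks^{1/k}$, with $C$ independent of the dimension. So (G3) fails with probability at most $C\eta$, which proves (1).

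**Lemma 4.** *Let $w^*\in\mathcal A$ have the given certificate, and let $\eta$ be small depending on $w^*$. Suppose that $w\in G_\eta$ and $\sup_{\mathcal X}|f_w-f^*|\le\eta^{\kappa+1}$. Then there are a layer-preserving injection $\pi$ of teacher neurons into student neurons and numbers $\rho_\nu\in[\ell^{-C},\ell^C]$ such that:*

1. *the subnetwork on the range of $\pi$ is within $\eta\ell^C$ of $\rho\cdot w^*$;*
2. *all other preactivations are at most $\eta\ell^C$ on $\mathcal X$;*
3. *$\sup_{\mathcal H}|f_w-f^*|\le\eta\ell^C$.*

*Proof.* Write $\approx$ for equality up to $\eta^{\kappa+1}\ell^C$, coefficientwise for affine functions. A polynomial from (G3) whose value is $\approx0$ is the zero polynomial. By (G1), all coefficients of $f^T$ and $z_m^T$, and all scalars in (P3), are at most $\ell^C$ in modulus.

*Step 1: patterns.* For a pattern $S$ of the certificate with frame $(x_k)$, put $S'=T_w(x_0)$. Since $\sum_k\lambda_kf_w(x_k)\approx0$, (P1) gives $f^{S'}\approx f^{*S}$. By (N2), $S'$ is full and $S\mapsto S'$ is injective. Moreover, (P2) gives
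$$x\text{ a test point},\ \ T\text{ full},\ \ f_w(x)\approx f^T(x)\quad\Longrightarrow\quad T_w(x)=T.\tag{2}$$

*Step 2: edges.* Take an edge $e=(S,S\cup\nu)$. By (2), the student's pattern at each point of its chain is $S'$ or $(S\cup\nu)'$, and both occur. Consider consecutive points where the pattern changes. Every neuron that switches has $|z|\le\eta\ell^C$ at these points. By (G2), the two patterns differ in exactly one neuron $m_e$. Put $\epsilon_e=1$ if it is switched on and $\epsilon_e=-1$ otherwise.

By (P3) for the output,
$$\epsilon_e\beta\,z^{S'}_{m_e}\approx\beta^*z_\nu^{*S}.$$
The right side is a fixed nonzero function by (N2), so $\ell^{-C}\le|\beta|\le\ell^C$. Thus
$$z_{m_e}^{S'}\approx\rho_ez_\nu^{*S},\qquad \rho_e=\epsilon_e\beta^*/\beta,\qquad \ell^{-C}\le|\rho_e|\le\ell^C.\tag{3}$$

*Step 3: squares.* Consider a square in a cube, with opposite edges $e=(S,S\cup\nu)$ and $\bar e=(S\cup\nu',S\cup\{\nu,\nu'\})$, and side $o=(S,S\cup\nu')$. Its image is a cycle of four distinct vertices in the hypercube of student patterns. Opposite edges of such a cycle switch the same neuron in the same direction. So $m_{\bar e}=m_e$ and $\epsilon_{\bar e}=\epsilon_e$.

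Apply (P3) along $o$ to $z_\nu^*$ and to $z_{m_e}$, with scalars $\beta^*$ and $\beta$. Substituting (3) gives
$$\rho_{\bar e}\big(z_\nu^{*S}+\beta^*z_{\nu'}^{*S}\big)-\rho_ez_\nu^{*S}\approx\epsilon_o\beta\rho_o\,z_{\nu'}^{*S}.$$
By (N3),
$$\rho_{\bar e}\approx\rho_e,\qquad \rho_e\beta^*\approx\epsilon_o\rho_o\beta .\tag{4}$$
Any two $\nu$-edges in $\mathcal Q_\nu$ are joined by a bounded number of squares. They therefore share a neuron $\pi\nu$, a sign $\epsilon_\nu$ and, up to $\approx$, a factor $\rho_\nu$.

*Step 4: layers and weights.* Let $i$ lie in layer $l$ and $j$ in layer $l+1$. Apply (4) in a cube of $\mathcal Q_i\cap\mathcal Q_j$, with $\nu=j$ and $\nu'=i$. Then $\beta^*=W^*_{ji}\ne0$, so $\beta\neq0$ and $\pi j$ lies in a later layer than $\pi i$. Both networks have depth $L$, so $\pi$ preserves layers. Now (3) and (4) give
$$W_{\pi j,\pi i}\approx\epsilon_i\frac{\rho_j}{\rho_i}W_{ji}^*,\qquad z_{\pi i}\approx\rho_iz_i^*\ \text{ in layer }1,\qquad a_{\pi i}\approx\frac{\epsilon_ia_i^*}{\rho_i}\ \text{ in layer }L.\tag{5}$$
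If $\pi j=\pi j'$ with $j\ne j'$, then (5) makes two teacher rows approximately proportional, contradicting (N1). So $\pi$ is injective.

*Step 5: signs and biases.* Give neuron $\pi\nu$ the sign $\epsilon_\nu$. Multiplying (5) along a path yields $w_1^*(\gamma)\approx\epsilon(\pi\gamma)w_1(\pi\gamma)$. Hence
$$\partial_1f^{S'}\approx\partial_1f^{*S}\approx\sum_{\text{paths }\gamma\subseteq\pi(S)}\epsilon(\gamma)w_1(\gamma).$$
By (G3), the outer expressions are equal as polynomials. By (P2), $S'=\pi(S)$ for every pattern of the certificate. In particular all $\epsilon_\nu=1$.

Take a $\nu$-edge in $\mathcal Q_\nu$ and evaluate (3) at the point $x_0$ of the frame of $S\cup\nu$. Both preactivations are positive there, and the teacher's value is fixed, so $\rho_\nu>0$. By (5) and induction over layers,
$$b_{\pi\nu}-\rho_\nu b_\nu^*\approx z_{\pi\nu}^{\pi(S)}-\rho_\nu z_\nu^{*S}\approx0 .$$
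So the subnetwork is $\approx\rho\cdot w^*$, which proves claim 1.

*Step 6: surplus neurons.* Let $T$ be the subnetwork's pattern at a test point $x$. It is full by Assumption 1.1, compactness and Step 5. Also $f^T(x)\approx f^*(x)\approx f_w(x)$. By (2), no other neuron is active at $x$. Preactivations are $\ell^C$-Lipschitz, so claim 2 follows.

*Step 7: the hull.* We show by induction over layers that on $\mathcal H$, up to errors $\eta\ell^C$, neuron $\pi\nu$ outputs $\rho_\nu h^*_\nu$ and all other neurons output zero. Suppose this holds below layer $l$. For the neurons $\pi\nu$ in layer $l$, use claim 1. Any other preactivation in layer $l$ is, on $\mathcal H$, within $\eta\ell^C$ of an affine function of $h_{l-1}^*$. Since $\mathcal X\subseteq\mathcal H$, claim 2 bounds this affine function above by $\eta\ell^C$ on $h^*_{l-1}(\mathcal X)$. The bound extends to the convex hull. This completes the induction and gives claim 3. ∎

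### A.5 Proof of Theorem 1 and Corollary 1

Fix countably many certificates covering $\mathcal A$. Let $G$ be the set of $w$ with nonzero coordinates that, for each certificate, lie in $G_{2^{-k}}$ for all large $k$. By (1) and Borel–Cantelli, $\Pi(G)=1$.

Let $w\in G$ and $\theta\in\mathcal A$ satisfy $f_w=f_\theta$ on $\mathcal X$. Apply Lemma 4 along a subsequence of $\eta=2^{-k}$ on which $\pi$ is constant. The biases show that $\rho$ converges to a positive limit. So $w$ is a relabeled padding of a rescaling of $\theta$, and $f_w=f_\theta$ on the hull of $\theta$. With Lemmas 1 and 3 this gives $\mathcal H\subseteq\mathcal C$. Proposition 1 gives equality.

To identify the law, let $E$ be the Borel set of relabeled paddings of elements of $\mathcal A$. On $E$, the core consists of the neurons that are not silent. Let $\Psi(w)$ be the core, rescaled to have all biases $\pm1$ and relabeled to be lexicographically minimal. Off $E$, give $\Psi$ one extra value.

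By the previous argument, $\Psi$ is constant on the fibers of $F$ within $G$. Disjoint analytic sets are separated by Borel sets (Lusin's theorem), so on $G$ the map $\Psi$ is $\sigma(F)$-measurable. Conversely, on $E$ the map $F$ is a continuous function of $\Psi$. Therefore $\Pi(\cdot\mid F)=\Pi(\cdot\mid\Psi)$ almost surely on $E$.

By symmetry, the labeling is conditionally uniform. With the core $\theta$ in the first positions, integrating out the paddings leaves a density proportional to
$$e^{-\|\theta\|^2/2\tau^2}\prod_lq_l(\theta)^{M_l-M_l^*}.$$
Given $\theta$, the other parameters follow step 2 of the theorem.

Write $\theta=\rho\cdot\bar\theta$ with $\rho_\nu=|b_\nu|$. Neuron $(l,i)$ has $M^*_{l-1}$ incoming and $M^*_{l+1}$ outgoing weights, so the Jacobian is $\prod\rho_{l,i}^{M^*_{l-1}-M^*_{l+1}}$. Replacing the base point $\bar\theta$ by $w^*$ changes this by a constant factor. This gives step 1.

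For $L=1$, a draw of $f_w-f^*$ is a sum of $M-M^*$ independent centered terms $a_m\phi(u_m^\top\tilde x)$. Corollary 1 follows. ∎

### A.6 Proof of Theorem 2

It suffices to treat a closed ball $O\subset\mathcal A$ with a common certificate. Put $\eta_k=2^{-\beta k}$ with $0<\beta<1/((\kappa+1)(D+3))$.

If $w\sim\Pi$ generates the data, then $\Pi_n(G_{\eta_k}^c)$ is a nonnegative martingale in $n$. By (1) and the maximal inequality, it ever exceeds $\eta_k^{1/6}$ with probability at most $\eta_k^{1/6}$.

On $O$, all $q_l$ are at least some $q>0$. So on the event that $w$ pads an element of $O$, the core has density at least $cq^N$. If the teacher is instead uniform on $O$, the probability above is therefore at most $Cq^{-N}\eta_k^{1/6}$.

For small $c'$, these bounds are summable over $k$ and over the at most $k^L$ architectures with $N\le c'k$. By Borel–Cantelli, for almost every teacher in $O$, almost surely
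$$\sup_n\Pi_n(G_{\eta_k}^c)\le\eta_k^{1/6}$$
for all large $k$ and all these architectures.

On $\mathcal R_n$, the function $f_w-f^*$ is $\Lambda^C$-Lipschitz. If its maximum modulus on $\mathcal X$ is $s$, then
$$\delta_n^2\ge cs^2\min(1,s\Lambda^{-C})^D .$$
Hence $s\le n^{-1/(D+3)}\le\eta_k^{\kappa+1}$ for $k=\lceil\log_2n\rceil$ and large $n$. Lemmas 2 and 4 finish the proof. ∎

### A.7 Proof of Proposition 2

Choose affine functions $s,t$ that map a small two-dimensional patch of $U$ homeomorphically onto $[-1,1]^2$. Let $R>\max_{\mathcal X}\max(|s|,|t|)$. Give each odd layer the preactivations
$$\pm s,\qquad\pm\Big(s+\frac{R-t}{4R}\Big),$$
and exchange $s$ and $t$ in even layers. This is realizable because $y=\phi(y)-\phi(-y)$ makes $s$ and $t$ affine functions of each layer's outputs. Further neurons copy the first one and have zero outgoing weights.

For this teacher and all nearby ones, Assumption 1.1 holds. Each odd-layer preactivation has opposite strict signs on the sides $s=\pm1$. Its zero set separates these sides, and so contains a continuum joining the other two. The same holds for even layers with the sides exchanged. Two continua joining different pairs of opposite sides of a square intersect. ∎

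### A.8 Proof of Theorem 3

Put
$$\omega(V)=q(V)^M\,n^{-(p+1)(M^*+\dim V)/2},\qquad t=n^{-1/(2p+8)} .$$
Write $\hat u=u/|u|$ and $\operatorname{dist}(u,u')=\min_\pm|\hat u\pm\hat u'|$. Let $\mathcal P$ be the space of functions that are affine on each cluster. On $\mathcal X$, the non-cutting neurons sum to the element of $\mathcal P$ with coefficient array $\Theta=\sum a_mg(u_m)$.

**Step 1: lower bound.** For every $V\in\mathcal V$,
$$\Pi(B_n)\ge n^{-o(1)}\omega(V).\tag{6}$$
To see this, require for $i\le M^*$ that $a_i$ has the sign of $a_i^*$ and that $|a_iu_i-a_i^*u_i^*|\le cn^{-1/2}$. Each requirement has probability at least $cn^{-(p+1)/2}$.

Require the other neurons to have types in $V$, which has probability at least $q(V)^M$. Lengths are independent of types, so with conditional probability at least $1/2$ these neurons satisfy $\sum|u_m|^2\le CM$. Given the $u_m$, the array $\Theta$ is then a centered Gaussian in $V\otimes\mathbb R^{p+1}$ with covariance of trace at most $CM$. It satisfies $|\Theta|\le cn^{-1/2}$ with probability at least $c(nM)^{-(p+1)\dim V/2}$. This proves (6).

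**Step 2: an isolated kink cannot cancel.** Let $y=\sum_{j=0}^kc_j\phi(e_j^\top\tilde x)$ with unit vectors $e_j$ and $k\le2M$. Suppose the hyperplane of $e_0$ passes through a point $x_0$ with $B(x_0,t)\subseteq\mathcal X$. Then
$$|c_0|\le C\sum_{j\ge1:\ \operatorname{dist}(e_j,e_0)<t}|c_j|+C(M/t^2)^{1+p/2}\|y\|_\mu .\tag{7}$$

Indeed, let $\operatorname{dist}(e_j,e_0)\ge t$. The restriction of $e_j^\top\tilde x$ to the hyperplane has either its value at $x_0$ or its gradient of size at least $ct$. Consider the disc of radius $t/2$ around $x_0$ in the hyperplane. For $r\le ct^2$, the fraction of this disc where $|e_j^\top\tilde x|\le r$ is at most $Cr/t^2$.

Take $r=ct^2/M$. Then some point $x_1$ of the disc avoids all these sets, and the corresponding terms are affine on $B(x_1,r)\subseteq\mathcal X$. In $L^2$ of this ball, the distance to affine functions is at least $c|c_0|r^{1+p/2}$ for term $0$, and at most $C|c_j|r^{1+p/2}$ for any term $j$. This proves (7).

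**Step 3: structure on $\mathcal R_n$.** For $y=f_w-f^*$ with $w\in\mathcal R_n$, the last term of (7) is $n^{o(1)}t^2=o(t)$. Applying (7) to teacher neuron $i$ yields a student neuron with
$$\operatorname{dist}(u_m,u_i^*)<t,\qquad |a_m||u_m|\ge c/M .$$
Choose one such *representative* for each $i$. For large $n$ they are distinct and cutting.

Let $J$ be the set of the other cutting neurons, and put $C_0=1+\max_{\mathcal X}|\tilde x|$. Each $m\in J$ satisfies one of the following:

- (a) $|a_m||u_m|\le t$;
- (b) $\operatorname{dist}(u_m,u_i^*)\le2t$ for some $i$;
- (c) the maximum or minimum of $\hat u_m^\top\tilde x$ on some cluster has modulus at most $C_0t$;
- (d) $\operatorname{dist}(u_m,u_{m'})<t$ for another $m'\in J$.

To check this, note that the points of a cluster at distance at least $t$ from its boundary form a connected set, within distance $t$ of every point of the cluster. If (c) fails, the hyperplane of $m$ therefore passes through such a point, and every vector within distance $t$ of $u_m$ is cutting. If (b) and (d) fail as well, the sum in (7) for neuron $m$ is empty, and (a) follows.

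Call a type *frequent* if at least $p+3$ neurons have it. Let $V$ be the span of the indicator vectors of the frequent types. Let $J'$ be the set of non-cutting neurons whose type lies outside $V$. Then $|J'|\le2^K(p+2)$.

**Step 4: upper bound.** Fix the indices of the representatives and of $J$, with $|J|=j$. We integrate over three independent groups of neurons.

*The neurons in $J$.* Each of (a)–(c) has probability at most $Ct$. For (c), integrate over the bias. Being within distance $t$ of a given direction also has probability at most $Ct$. Choose a spanning forest of the graph on $J$ defined by (d), in one of at most $(2M)^j$ ways. Its edges and isolated vertices together number at least $j/2$, and each contributes a factor $Ct$. The total probability is at most $(CM\sqrt t)^j$.

*The representatives.* The linear map
$$v=(v_i)_{i\le M^*}\ \longmapsto\ \sum_i(v_i^\top\tilde x)\,1\{u_i^{*\top}\tilde x>0\}$$
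is injective modulo $\mathcal P$, as one sees near a point of the interior of $\mathcal X$ on exactly one teacher hyperplane. So it has a bounded linear left inverse $\psi$ on $L^2(\mu)$ that vanishes on $\mathcal P$.

For the representative $(a,u)$ of $i$, choose $u'=\pm u$ with direction close to $\hat u_i^*$, and put $v_i=au'$. Up to an affine function, the neuron equals $R_i(v_i):=a\phi(u'^\top\tilde x)$. The vector $v_i$ lies in one of two convex cones around $\pm u_i^*$. On these, $R_i(v_i)$ equals $\phi(v_i^\top\tilde x)$ and $-\phi(-v_i^\top\tilde x)$, respectively.

Outside a slab of width $Ct$, both expressions equal $(v_i^\top\tilde x)1\{u_i^{*\top}\tilde x>0\}$. Hence, on each of the $2^{M^*}$ products of cones,
$$v\mapsto\psi\Big(\sum_iR_i(v_i)\Big)-v\quad\text{is }C\sqrt t\text{-Lipschitz and vanishes at }0.\tag{8}$$

On $\mathcal R_n$ we have $|\psi(f_w-f^*)|\le C\delta_n$, and $\psi$ ignores non-cutting neurons. Given the neurons in $J$, (8) thus confines $v$ to $2^{M^*}$ sets of diameter $C\delta_n$. As a Gaussian scale mixture, $au$ has density at most $C|au|^{-(p+1)}$, and here $|au|\ge c/M$. So the probability is at most $(CM\delta_n)^{(p+1)M^*}$.

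*The non-cutting neurons.* There are at most $CM^C$ choices for $J'$ and its types. The remaining neurons have types in $V$ with probability at most $C^{j+1}q(V)^M$.

Given the types, write $\Theta=\sum_A1_A\otimes\Theta_A$, where $\Theta_A$ sums $a_mu_m$ over the neurons of type $A$. Choose frequent types forming a basis of $V$. If $J'\neq\emptyset$, add the type of one $m_0\in J'$. The chosen indicator vectors are linearly independent. So, given the cutting neurons and all other $\Theta_A$, the event $\mathcal R_n$ confines each chosen $\Theta_A$ to a fixed ball of radius $C\delta_n$.

Given also the $u_m$, the $\Theta_A$ are independent Gaussians. A frequent type contributes at most
$$C\delta_n^{p+1}\det\Big(\sum u_mu_m^\top\Big)^{-1/2},$$
where the sum runs over its first $p+3$ neurons. The determinant factor has a bounded second moment given the types. Indeed, without conditioning the determinant is a constant times a product of independent $\chi^2_3,\dots,\chi^2_{p+3}$ variables, and conditioning multiplies the density by at most a constant. The extra type contributes at most $C\delta_n/|u_{m_0}|$, whose mean is at most $C\delta_n$.

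Multiply the three bounds and sum over the at most $M^{M^*+j}$ choices of indices. The part of $\mathcal R_n$ with given $V$ and $j$ has prior mass at most
$$n^{o(1)}\,\omega(V)\,(CM^2\sqrt t)^j,\tag{9}$$
uniformly in $j$. There is an additional factor $\delta_n$ if we require $J'\ne\emptyset$.

**Step 5: claim 1.** By (6), (9) and Lemma 2, the posterior probability of $J\cup J'\ne\emptyset$ tends to zero. Otherwise $w\in E_V$. If $V\notin\mathcal V_\alpha$, then $\omega(V)\le n^{-c}\max_{V'}\omega(V')$, so this case is negligible too.

**Step 6: claim 2.** On $\mathcal R_n\cap E_V$ we have $J=\emptyset$, and (8) gives $v_i=a_i^*u_i^*+o(1)$. Since $\phi(-s)=\phi(s)-s$, the representatives sum to $f^*-\beta^\top\tilde x+o(1)$, uniformly on bounded sets. Here $\beta$ is the sum of $a_i^*u_i^*$ over those $i$ with $u'=-u$. Therefore
$$\Theta=1_{[K]}\otimes\beta+o(1).\tag{10}$$

If $s_V(x)=0$ with minimizer $\xi$, the non-cutting neurons almost surely contribute $\langle\xi,\Theta\rangle$ at $x$. If $1_{[K]}\notin V$, then (10) and $\Theta\in V\otimes\mathbb R^{p+1}$ force $\beta=o(1)$ and $\Theta=o(1)$. If $1_{[K]}\in V$, then $\langle\xi,1_{[K]}\otimes u\rangle=u^\top\tilde x$ for $u$ near $(0,\dots,0,1)$, and hence for all $u$. In both cases $f_w(x)=f^*(x)+o(1)$.

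**Step 7: claim 3.** On $E_V$, regress $\phi(u_m^\top\tilde x)$ on $g(u_m)$ by least squares over the non-cutting neurons. Call the coefficient $\hat\xi\in V\otimes\mathbb R^{p+1}$ and the residuals $r_m$. At $x$, these neurons contribute
$$\langle\hat\xi,\Theta\rangle+\sum_ma_mr_m .$$
Under the prior, given all $u_m$, the last sum is independent of $\Theta$ and of the cutting neurons. The likelihood depends only on the latter two, and $E_V$ depends only on the $u_m$. So under the posterior as well, the last sum has conditional law $\mathcal N(0,\tau^2\sum r_m^2)$ and remains independent of them.

For independent draws from $Q_V$, the empirical second moments of $(g(u),\phi(u^\top\tilde x))$ deviate from their means by any fixed amount with probability at most $Ce^{-cM}$. By Cauchy–Schwarz with the determinant factors, imposing such a deviation multiplies (9), for $J=J'=\emptyset$, by $Ce^{-cM/2}$. This is at most $n^{-c}$ when $\alpha>0$. By Lemma 2, the empirical moments converge under the posterior.

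The second-moment matrix of $g$ under $Q_V$ is positive definite on $V\otimes\mathbb R^{p+1}$, since types are open cones. So in posterior probability $\hat\xi$ is bounded and $\tau^2M^{-1}\sum r_m^2\to s_V^2(x)$. By Step 6, the representatives and $\langle\hat\xi,\Theta\rangle$ contribute $O(1)=o(\sqrt M)$. Claim 3 follows. ∎

### A.9 Proof of Corollaries 2 and 3

For $K=2$, symmetry gives $q_\emptyset=q_{\{1,2\}}$ and $q_{\{1\}}=q_{\{2\}}$. Put
$$A=\alpha\log\frac{P_{\mathcal X}}{P_{\rm conv}}-\frac{p+1}2,\qquad B=\alpha\log2-\frac{p+1}2 .$$
Relative to its value at $\{0\}$, the function $\Phi_\alpha$ equals $A$ on each coordinate axis, $B$ on the diagonal, and $A+B$ on $\mathbb R^2$.

If $\alpha<\alpha_c$, then $A<0$ and every maximizer is $\{0\}$ or the diagonal. Neurons of these types are zero or affine throughout $\operatorname{conv}\mathcal X$, so $s_V(x)=0$ and claim 2 applies.

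If $\alpha>\alpha_c$, including $\alpha=\infty$, every $V\in\mathcal V_\alpha$ contains a coordinate axis. The corresponding type is an open cone containing some $u$ with $u^\top\tilde x=0$. Near that $u$, the function $\phi(u^\top\tilde x)$ is not linear in $u$, so $s_V(x)>0$. The independent Gaussian term in Step 7 gives the variance bound.

For $K=1$, both elements of $\mathcal V$ have $s_V=0$ on $\operatorname{conv}\mathcal X$. Passing to subsequences on which $M/\log n$ converges in $[0,\infty]$ proves Corollary 3.

Finally, let the output weights have variance $\tau^2/M$, with $M=O(\log n)$. Lemma 2 is unchanged. In Step 1, take $|a_i|$ of order $M^{-1/4}$, at a cost of $e^{-O(\sqrt M)}=n^{-o(1)}$. Each density bound in Step 4 changes by at most a power of $M$. So Steps 5 and 6 still apply, and the independent Gaussian term in Step 7 has variance tending to $s_V^2(x)$. This proves the statement in Section 4.2. ∎
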